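# The Decidability of Games on Pushdown Automata with Copying

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the pushdown stores whose copy operations repeat the part above the topmost separator from a given set, leaving at most one separator in between. With at least two ordinary letters, such a store is either simulated by a higher order pushdown store, or has an undecidable reachability problem even for deterministic systems. In particular, one binary stack with push, pop and $w\mapsto ww$ simulates two-counter machines. With one ordinary letter, exactly one further operation can be allowed, namely doubling. We solve parity games in this case, and more generally for one counter updated by $2^x$ and by polynomials over $\mathbb N$. This gives a class of machines with decidable games that contains higher order pushdown automata and generates trees outside the collapsible pushdown hierarchy.

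## 1 Introduction

A higher order pushdown automaton (HPDA) [8] differs from an ordinary one in that it can copy parts of its store. Its computation trees have decidable MSO theories [15], and its graphs form the Caucal hierarchy [5, 4]. Parity games of level $k$ can be solved in $k$-EXPTIME [2]. Cachat and Walukiewicz [3] proved the matching lower bound by using copies to compare long counters. Their questions on weaker logics were taken up in [13]. The model itself has since been extended to collapsible stores [12] and ordered tree-pushdown systems [6]. In all these models the data are sorted in advance into finitely many levels, which every operation must respect.

We ask whether the levels are necessary. Write a store of level $k$ as a single word, with separators $s_2,\dots,s_k$ between its components. Then $push_j$ appends $s_j$, followed by a copy of everything after the last separator from $\{s_j,\dots,s_k\}$. Now forget the order on separators. Let an operation stop at an arbitrary set of separators, and let it append an arbitrary separator, or none, before the copy.

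We classify all sets of such operations, assuming that there is at least one ordinary (non-separator) letter. Draw an edge from one operation to another when the second can copy across the seam left by the first.

* If this graph has no cycle, the store is simulated by a higher order store.
* If it has a cycle, apart from the exception below, then reachability is undecidable even for deterministic systems.
* The exception is the loop at the operation that doubles the top block when there is only one ordinary letter. Adding this operation keeps parity games decidable.

So, within this family and with two or more ordinary letters, HPDA account for every decidable case.

The difficult cycles are the loops. After $w\mapsto ww$ nothing marks the seam, since any marker placed there is itself copied by later duplications. We therefore mark seams by numbers. As in [3], copies are used to compare counters, but here the counters also serve to find the seams. Small numbers make it possible to compare larger ones, and one fixed system handles all sizes.

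The exception rests on a more general theorem: parity games are decidable for one counter with zero tests, increments, decrements, and updates such as $2x$, $x^2$ and $2^x$. This cannot be deduced from the MSO theory of the configuration graph, which is undecidable already for successor and doubling [17]. The closest earlier result we know is that of Finkel, Göller and Haase [9], who solve one-player reachability for a register with polynomial updates. The use of functions that respect congruences goes back to Elgot and Rabin [7] and Siefkes [20]. A different use of a stack for reduplication, which stays within the indexed languages, was studied by Savitch [18].

Section 2 gives the definitions. Section 3 treats graphs without cycles, and Section 4 treats counters with arithmetic. Section 5 encodes counter machines and ends with the classification. Standard facts on parity games and tree automata can be found in [11].

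## 2 Definitions: Game, Storage, Copy Operation

### 2.1 Game

A game is played on a graph whose vertices are divided between Player 0 and Player 1. Edges carry priorities from a finite subset of $\mathbb N$. Player 0 wins an infinite play iff the largest priority seen infinitely often is even. A player who cannot move loses. We also allow terminal vertices with a prescribed winner. Such games are determined, and bisimilar vertices have the same winner.

To *stop* a game at a set of vertices is to make each of them terminal, with its true winner as the prescribed one. This does not change the winning regions, because a winning strategy never leaves the winning region of its player.

### 2.2 Storage

A *storage* $S$ has a set of contents, an initial content, a map from contents to a finite set of observations, and finitely many partial operations, including the identity. The observation determines which operations are defined.

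A *system over $S$* has a finite set of states $Q$, divided between the players, an initial state, and rules $(q,o,\theta,q')$ with priorities. Such a rule leads from $(q,s)$ to $(q',\theta(s))$ if $s$ has observation $o$. To solve the game is to find the winner from the initial state and content. The system is *deterministic* if it has at most one rule for each pair $(q,o)$.

The contents of the storage $P(S)$ are nonempty sequences of *cells*. A cell consists of a content of $S$ and a label from a finite set, which we choose as needed. Initially there is one cell, holding the initial content of $S$. One observes the top label, the observation of the top content, and whether there is only one cell. One can change the top label, apply an operation of $S$ to the top content, clone the top cell, or drop it if it is not the only one.

Let $\mathbf 1$ be the storage with one content. Then $P^k(\mathbf 1)$ is the *higher order store of level $k$* in the formulation of [8], which is equivalent to that of [3].

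We say that $S'$ *simulates* $S$, and write $S\le S'$, if certain contents of $S'$ represent contents of $S$ in such a way that:

* the initial content represents the initial content;
* the observation of a representative determines that of the represented content;
* every operation of $S$ is carried out on representatives by a terminating deterministic finite-state routine over $S'$.

Games over $S$ then reduce to games over $S'$ with a linear increase in size, by giving priority $0$ to the additional steps. Simulation is transitive. Moreover $S\le S'$ implies $P(S)\le P(S')$, by working cell by cell.

For a finite set $F$ of functions $\mathbb N\to\mathbb N$, the storage $\mathbb N_F$ is a counter, initially $0$. Its observation is the zero test, and its operations are $+1$, $-1$ and the functions in $F$. We write $\mathbb N_2$ when $F$ consists of $x\mapsto 2x$.

### 2.3 Copy Operation

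Let $\Gamma=\Sigma\uplus\Pi$ be a finite alphabet, consisting of a nonempty set $\Sigma$ of *ordinary letters* and a set $\Pi$ of *separators*. For $B\subseteq\Gamma$, let $\mathrm{suf}_B(w)$ be the longest suffix of $w$ with no letter from $B$.

**Definition 1.** A *copy operation* is a pair $c=(B_c,s_c)$, with a *stop set* $B_c\subseteq\Pi$ and a *seam* $s_c\in\Pi\cup\{\varepsilon\}$. It acts by
$$c(w)=w\,s_c\,\mathrm{suf}_{B_c}(w).$$
For a set $C$ of copy operations, the storage $\mathrm{St}(C)$ has contents $\Gamma^*$ and initial content $\varepsilon$. One observes the last letter, if there is one. The operations are pushing any letter, popping the last letter, and the elements of $C$.

Write $c\to c'$ if $s_c\notin B_{c'}$. This always holds when $s_c=\varepsilon$. Loops count as cycles.

If $\Sigma=\{a\}$, the operation $(\Pi,\varepsilon)$ doubles the top block of $a$'s. We call it $\delta$, and we use this name only when $|\Sigma|=1$. Let $C^\circ$ be the graph $(C,\to)$ with $\delta$ removed if it is present. When $C^\circ$ has no cycle, put
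$$k(C)=1+\text{the largest number of operations on a path of }C^\circ.$$

For example, the operations $push_j=(\{s_j,\dots,s_k\},s_j)$ satisfy $push_i\to push_j$ iff $i<j$. For the set of these operations with $2\le j\le k$ we get $k(C)=k$.

## 3 Reduction to Higher Order Stores

Assume that $C^\circ$ has no cycle, and let $k=k(C)$. The stop sets need not be nested, so an operation may copy only the upper part of what should be a substore. We will copy the whole substore and hide the excess.

The *height* of $c\in C^\circ$ is the largest number of operations on a path of $C^\circ$ ending in $c$. We give $\delta$ height $0$. Since $C^\circ$ has no loop, all its seams are separators. Edges of $C^\circ$ increase the height, and the stop set of $\delta$ is $\Pi$. Hence, for $c\in C^\circ$ and $c'\in C$,
$$\text{height}(c')\le\text{height}(c)\ \Longrightarrow\ s_c\in B_{c'}.\tag{1}$$

Let $\sigma(w)$ be obtained from $w$ by keeping only the last occurrence of each letter. It takes finitely many values, and it reveals both the last letter and the set of letters of $w$. We have
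$$\sigma(uv)=\sigma(\sigma(u)\sigma(v)),\qquad \sigma\circ\mathrm{suf}_B=\mathrm{suf}_B\circ\sigma,\qquad \mathrm{suf}_D\circ\mathrm{suf}_B=\mathrm{suf}_{B\cup D}.\tag{2}$$

For $1\le j\le k$, let $T_j$ be the storage on $\Gamma^*$ with initial content $\varepsilon$ and observation $\sigma$. Its operations are the pushes, pop, $\mathrm{suf}_D$ for all $D\subseteq\Gamma$, and the elements of $C$ of height less than $j$. Clearly $\mathrm{St}(C)\le T_k$.

Let $T_0$ be the restriction of $T_1$ to the following words:

* those of length at most one, if $\delta\notin C$;
* those in $a^*(\Pi\cup\{\varepsilon\})$, if $\delta\in C$.

Keeping the word, respectively its final separator, in the label gives $P(T_0)\le P(\mathbf 1)$ in the first case and $P(T_0)\le P(\mathbb N_2)$ in the second.

We now show that $T_{j+1}\le P(T_j)$ for $0\le j<k$. Certain operations, called *opening*, will create a new cell. For $j\ge1$ these are the copies of height $j$. For $j=0$ they are the pushes, except the push of $a$ when $\delta\in C$. Note that the push of $s$ can be written as $w\mapsto w\,s\,\mathrm{suf}_\Gamma(w)$.

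A cell has the form $(B,\tau;v)$, with label $(B,\tau)$ and content $v$. A sequence of cells $(B_i,\tau_i;v_i)$, for $1\le i\le m$, represents the word $w_m$ given by
$$w_0=\varepsilon,\qquad w_i=\mathrm{suf}_{B_i}(w_{i-1})\,v_i.$$
We maintain two conditions. First, $\tau_i=\sigma(\mathrm{suf}_{B_i}(w_{i-1}))$. Second, for $i<m$ the word $v_i$ is nonempty, and its last letter lies in the stop set of every copy operation of $T_{j+1}$. The initial cell is $(\emptyset,\varepsilon;\varepsilon)$.

Let $(B,\tau;v)$ be the top cell, and write the represented word as $w=yv$. By (2), $\sigma(w)$ is determined by $\tau$ and $\sigma(v)$. The word $y$ is empty or ends with the last letter of $v_{m-1}$. So no copy operation of $T_{j+1}$ reaches into $y$. The routines are as follows.

* *A push or copy that is not opening.* Apply it to $v$.
* *An opening operation $w\mapsto w\,s\,\mathrm{suf}_D(w)$.* Push $s$ on $v$ and clone the cell. In the clone, pop $s$, apply $\mathrm{suf}_D$, and set the label to $(\emptyset,\sigma(ws))$. The second condition is preserved by (1) if $j\ge1$, and by the choice of opening pushes if $j=0$.
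* *The operation $\mathrm{suf}_D$.* If $v$ contains a letter of $D$, replace the top cell by $(\Gamma,\varepsilon;\mathrm{suf}_D(v))$. Otherwise replace it by $(B\cup D,\mathrm{suf}_D(\tau);v)$. This is correct by (2).
* *Pop, when $w\ne\varepsilon$.* If $v\neq\varepsilon$, pop $v$. Otherwise drop the top cell and run the routine for $\mathrm{suf}_B$. The result again represents $w$. As $w\neq\varepsilon$, the last letter of $v_{m-1}$ is not in $B$. So the new top content is nonempty, and we pop it.

For $j=0$, the top content between two routines is empty if $\delta\notin C$, and lies in $a^*$ if $\delta\in C$. Thus the routines stay within $T_0$. Composing the $k$ simulations gives:

**Proposition 2.** *Suppose that $C^\circ$ has no cycle, and let $k=k(C)$. Then $\mathrm{St}(C)\le P^k(\mathbf 1)$ if $\delta\notin C$, and $\mathrm{St}(C)\le P^k(\mathbb N_2)$ if $\delta\in C$.*

## 4 Counters with Arithmetic

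Proposition 2 leaves us with games over $P^k(\mathbb N_2)$. We solve them for a much larger class of updates than doubling.

### 4.1 Updates and Exits

**Definition 3.** A computable function $f:\mathbb N\to\mathbb N$ is *admissible* if, given $m$, one can compute $\theta$ such that for all $x,y\ge\theta$:
$$f(x)\ge x+m,\qquad\text{and}\qquad x\equiv y \pmod{m!}\ \Longrightarrow\ f(x)\equiv f(y)\pmod{m!}.$$

Every polynomial with coefficients in $\mathbb N$ is admissible, except the constants and the maps $x+c$. These exceptions are simple routines on a counter.

The function $2^x$ is admissible too. Indeed, let $r^e$ be an odd prime power dividing $m!$. The numbers $r^{e-1}$ and $r-1$ are coprime and both divide $m!$, so $2^{m!}\equiv1\pmod{r^e}$. The power of $2$ in $m!$ divides $2^x$ for all large $x$.

Consider a system over $\mathbb N_F$, where all functions in $F$ are admissible. A rule that applies one of them is a *jump*.

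We may assume that jumps have larger priorities than all other rules. To arrange this, let $d$ be the largest priority, and record in the state the largest priority seen since the last jump. Give a jump the priority $2d+2+e$, where $e$ is the maximum of the recorded priority and its own. The winner of each play is unchanged.

For the induction we also allow rules called *exits*. An exit comes with a set $E\subseteq\mathbb N$. Taking it with counter value $x$ ends the play, and Player 0 wins iff $x\in E$.

For $Z\subseteq Q\times\mathbb N$, put $Z(x)=\{q:(q,x)\in Z\}$. We call $Z$ *$(p,t)$-periodic* if $Z(x+p)=Z(x)$ for all $x\ge t$. It *has period $p$* if this holds for some $t$. The same terms apply to subsets of $\mathbb N$.

Let $W$ be the winning region of Player 0. We prove the following statement by induction on the number of jumps.

> $(*)$ From the rules of the system and a factorial $p$, one can compute a factorial $\pi(p)\ge p$ and a number $\gamma(p)$ with the following property. For every $t$ and all $(p,t)$-periodic exit sets, $W$ is $(\pi(p),\,t+\gamma(p))$-periodic and can be computed from these sets.

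It is essential that $\pi(p)$ and $\gamma(p)$ do not depend on $t$.

### 4.2 Games without Jumps

The winning region of a pushdown parity game is an effectively regular set of configurations [1, 19]. For a counter, this means effectively ultimately periodic. An exit with an ultimately periodic set can be replaced by a countdown that checks membership. So $W$ is computable when there are no jumps.

To obtain the bounds, stop the game at $Q\times\{t\}$. Keep only the vertices with counter at least $t$, and subtract $t$ from the counter. The resulting game is determined by $W(t)$ and by the shifted exit sets, which are $(p,0)$-periodic. It therefore belongs to a finite, computable list of one-counter games that does not depend on $t$.

Solve all games on this list. Let $\pi(p)\ge p$ be a factorial that is a common period of their winning regions, and let $\gamma(p)$ be a common threshold. This proves $(*)$ in the absence of jumps.

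### 4.3 A Constant Residue Class

The inductive step will compute a fixed point, and every iteration threatens to increase the period. The following observation, which holds for any number of jumps, prevents this from happening too often.

Let $p$ be a factorial and suppose that the exit sets have period $p$. Suppose also that $W(x)$ is constant for all large $x$ in one residue class modulo $p$. Choose $r$ in this class so large that, from $r$ on:

* $W(x)$ is constant on the class;
* the exit sets are periodic;
* every jump increases the counter and respects congruence modulo $p$.

Stop the game at $Q\times\{r,r+p,r+2p,\dots\}$. A play starting with counter at least $r$ now never goes below $r$, because decrements have size one. At its nonterminal vertices the counter is positive, so all zero tests have the same outcome.

Relate $(q,x)$ to $(q,y)$ whenever $x,y\ge r$ and $x\equiv y\pmod p$. By the three conditions, this is a bisimulation of the stopped game. Related vertices thus have the same winner, and we obtain:

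**Lemma 4.** *Let $p$ be a factorial and let the exit sets have period $p$. If $W(x)$ is eventually constant on one residue class modulo $p$, then $W$ has period $p$.*

### 4.4 Adding a Jump

Choose a jump $\rho$ of largest priority. Say that it applies $f$ and leads to state $q'$. We may assume that its priority is odd. Otherwise we exchange the players, add one to all priorities and complement the exit sets, which complements $W$.

For $Z\subseteq Q\times\mathbb N$, replace $\rho$ by an exit with the set
$$E(Z)=\{x:(q',f(x))\in Z\},$$
and let $\Phi(Z)$ be the winning region of Player 0 in this game. The map $\Phi$ is monotone. Hence the sets $Z_0=\emptyset$ and $Z_{i+1}=\Phi(Z_i)$ form an increasing chain.

The modified system has one jump fewer. Let $\pi,\gamma$ be the functions given for it by $(*)$. Suppose that the original exit sets are $(p,t)$-periodic. We bound first the periods and then the thresholds of the $Z_i$.

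*Periods.* Put $p_0=p$ and $p_{j+1}=\pi(p_j)$, so that $p_j$ divides $p_{j+1}$. Let
$$m_i=\limsup_{x\to\infty}|Z_i(x)|.$$
We claim that $Z_i$ has period $p_{m_i}$. This is clear for $i=0$. If it holds for $i$, then $E(Z_i)$ has period $p_{m_i}$, since $f$ is admissible. By $(*)$, the set $Z_{i+1}$ has period $p_{m_i+1}$. This suffices if $m_{i+1}>m_i$.

Suppose instead that $m_{i+1}=m_i$. On some residue class modulo $p_{m_i}$, the set $Z_i(x)$ is eventually a fixed set of size $m_i$. For large $x$, the set $Z_{i+1}(x)$ contains $Z_i(x)$ and has at most $m_i$ elements. So it too is eventually constant on that class. Lemma 4, applied to the modified game, shows that $Z_{i+1}$ has period $p_{m_i}$. This proves the claim.

Since $m_i\le|Q|$, all the $Z_i$ have period $p^*=p_{|Q|}$.

*Thresholds.* Put $g=\gamma(p^*)$. Compute $\theta$ such that, on arguments $x\ge\theta$, the function $f$ respects congruence modulo $p^*$ and satisfies $f(x)\ge x+g$. Let $T=t+\theta+g$. We claim that every $Z_i$ is $(p^*,T)$-periodic.

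This is clear for $Z_0$. If it holds for $Z_i$, then $E(Z_i)$ is $(p^*,t+\theta)$-periodic, because $x\ge t+\theta$ implies $f(x)\ge T$. The original exit sets are also $(p^*,t+\theta)$-periodic. By $(*)$, the set $Z_{i+1}$ is $(\pi(p^*),T)$-periodic.

We already know that $Z_{i+1}$ has period $p^*$. For $x\ge T$, shifting both $x$ and $x+p^*$ by a large multiple of $\pi(p^*)$ therefore gives $Z_{i+1}(x)=Z_{i+1}(x+p^*)$. This proves the second claim.

*The limit.* There are only finitely many $(p^*,T)$-periodic sets. So the chain reaches a fixed point $Z$ after finitely many steps, each of which is computable.

Player 0 wins the original game from $Z_i$, by induction on $i$. From $Z_{i+1}$ she follows her winning strategy in the game defining $\Phi(Z_i)$. If $\rho$ is ever used, the play continues from $Z_i$.

Outside $Z$, Player 1 follows his winning strategy in the game defining $\Phi(Z)$. Every use of $\rho$ leads outside $Z$, where he starts afresh. If $\rho$ is used finitely often, he wins by his last strategy. If it is used infinitely often, he wins because its priority is the largest and is odd.

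Thus $W=Z$, and $(*)$ holds for the original system with the values $p^*$ and $\theta+g$. This completes the induction.

**Theorem 5.** *Let $F$ be a finite set of admissible functions. In every parity game over $\mathbb N_F$ the winning regions are ultimately periodic, and they can be computed.*

### 4.5 Stores of Higher Levels

Decidability of parity games passes from $S$ to $P(S)$. The argument is a standard use of Muchnik's theorem, as in [4, 10], and we recall it.

Add the label to $S$ as a finite register. Games remain decidable, since the register can be kept in the state. Let $U$ be the tree of all sequences of operations that are defined on the initial content. Its edges are labelled by operations and its nodes by observations. An MSO sentence about $U$ translates into a parity tree automaton, whose acceptance game is bisimilar to a game over $S$. So $U$ has a decidable MSO theory.

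Let $U^*$ be the structure on finite sequences of nodes of $U$ that has:

* the relation of appending one node;
* the predicate "the last two nodes are equal";
* the relations of $U$, applied to the last node.

By Muchnik's theorem [21], $U^*$ has a decidable MSO theory. Its nonempty sequences describe contents of $P(S)$, and all operations and observations of $P(S)$ are definable on them. The winner of a parity game is MSO-definable [21], so games over $P(S)$ are decidable. By induction:

**Corollary 6.** *For every $k$ and every finite set $F$ of admissible functions, parity games over $P^k(\mathbb N_F)$ are decidable, and the tree of computations of this storage has a decidable MSO theory.*

These storages include the higher order stores, since the counter can be ignored. With $2^x\in F$, they also produce trees that no collapsible pushdown system produces.

To see this, let $Tower(0,n)=n$ and $Tower(m+1,n)=2^{Tower(m,n)}$. Set the counter to $1$, exponentiate along edges labelled $a$, and then count down along edges labelled $b$. This generates the tree of prefixes of the words $a^mb^{Tower(m,1)}$.

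Kartzow and Parys [14, Theorem 1.1] prove the following for every finitely branching $\varepsilon$-contraction of a collapsible pushdown graph of level $n$. There is a constant $c$ such that, if a path of length $Tower(n-1,c(\ell+1))$ starts at a vertex at distance $\ell$ from the root, then infinitely many paths start there. In our tree, for every $n$ and $c$, this fails at the vertex $a^mb$ for large $m$.

Individual trees of this kind with decidable theories were already known [4]. Corollary 6 places this one in a class of machines with arbitrary finite control.

## 5 Encoding Counter Machines

Assume now that $C^\circ$ has a cycle. We reduce from the halting problem for deterministic two-counter machines started with zero counters [16]. We view such a machine $M$ as having an *active* counter $x$ and a *passive* counter $y$. It can increment, decrement and test the active counter, and it can swap the two.

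### 5.1 Cycles without Loops

Suppose that $C^\circ$ has no loop. Take a shortest cycle $c_0\to\dots\to c_{\ell-1}\to c_0$, and write $c_i=(B_i,s_i)$, with indices modulo $\ell$. Every $s_i$ is a separator, and $s_i\notin B_{i+1}$. Moreover $s_{i-1}\in B_{i+1}$, since otherwise there would be a loop or a shorter cycle.

Fix $a\in\Sigma$. We keep $i$ in the state and represent the counters by a word
$$u\;s_{i-1}\,a^y\,s_i\,a^x .$$
The active counter is on top, so its instructions are immediate. For a swap we apply $c_{i+1}$, which gives
$$u\;s_{i-1}\,a^y\,s_i\,a^x\;s_{i+1}\,a^y\,s_i\,a^x .$$
We then pop up to and including the last separator. The word now ends with $s_i\,a^x\,s_{i+1}\,a^y$, as required for the index $i+1$. Starting from $s_{\ell-1}s_0$, a deterministic system simulates $M$.

### 5.2 Loops and Alphabets

Suppose that $c=(B,s)$ has a loop in $C^\circ$. Then $\Gamma\setminus B$ has at least two letters. Otherwise we would have $|\Sigma|=1$, $B=\Pi$ and $s=\varepsilon$, so that $c=\delta$. On words over $\Gamma\setminus B$ we have $c(w)=wsw$.

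This lets us implement a stack over any finite alphabet with the operation $\mathrm{dup}(w)=ww$. Encode the letters by distinct words of equal length over $\Gamma\setminus B$. If $s=\varepsilon$, then $c$ performs dup. If $s\ne\varepsilon$, reserve one more codeword, ending with $s$, as a blank. To perform dup, push all but the last letter of the blank and apply $c$. Blanks are discarded whenever they reach the top.

It remains to simulate $M$ using push, pop and dup. We use two *data letters* $a$ and $\#$, a letter $1$, and finitely many *tags*. A *name of value $n$* is a tag followed by $1^n$. We write it as $\langle n\rangle$ when the tag does not matter.

The stack will always be a sequence of data letters and names. A name on top can be incremented, decremented, tested for zero, or erased. Let $\mu(w)$ be the least value of a name in $w$.

### 5.3 Comparing Names

We construct a deterministic routine $\mathit{least}(z)$. It is called on a stack $w$ that ends with a name, and its Boolean argument $z$ must say whether $\mu(w)=0$. It answers whether the top name has value $\mu(w)$, and it leaves the stack equal to $w$.

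The idea is that a name smaller than all names in $w$ can mark a seam. The routine increases such a name until it is just below $\mu(w)$.

1. If $z$ is true, answer whether the top name has value $0$.
2. Otherwise push a name $J$ of value $0$.
3. Let $z'$ say whether $J$ has value $0$. Apply dup and erase the top name.
4. Pop data letters until a name is on top, and call $\mathit{least}(z')$. If the answer is yes, go to line 6.
5. Decrement the top name, call $\mathit{least}(z')$, and erase the top name. Go to line 4.
6. Consider the calls made in line 5 since the last execution of line 3. If all answered no, increment $J$ and go to line 3. Otherwise erase $J$ and return the answer given by the earliest of these calls.

We prove termination and correctness by induction on $\mu(w)$. If $\mu(w)=0$, line 1 is correct.

Otherwise we maintain the following invariant: on entering line 3, the stack is $wJ$ and the value $j$ of $J$ satisfies $j<\mu(w)$. After line 3 the stack is $wJw$. At a call in line 4 it is
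$$w\,J\,w',$$
where $w'$ is a prefix of $w$ that is empty or ends with a complete name. The least value in this stack is $j$. So $z'$ is the correct argument, and the induction hypothesis applies. All names of $w'$ have values greater than $j$, so the answer is yes exactly when $w'$ is empty. Line 4 therefore detects the seam.

In line 5 the top name has some value $m>j$. After the decrement, the least value in the stack is still $j$, and the induction hypothesis applies again. The answer is yes exactly when $m=j+1$.

Consequently line 6 is reached with stack $wJ$, after every name of $w$ has been compared with $j+1$, starting with the top one. If none had this value, then $j+1<\mu(w)$ and the invariant is preserved. Otherwise $\mu(w)=j+1$, and the earliest comparison gives the required answer. This happens after $\mu(w)$ passes.

The recursion needs no second stack. The local state of a call consists of a position in the program and three bits: $z'$, the earliest answer, and whether some answer was yes. A call that ends in line 1 is performed in the finite control. Any other call writes the local state of its caller into the tag of $J$ in line 2. It recovers that state when it erases the same occurrence of $J$ in line 6. A local state contains no tag, so finitely many tags and states suffice.

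**Lemma 7.** *The routine $\mathit{least}$ can be implemented by a deterministic finite control on one stack with push, pop and dup.*

### 5.4 The Simulation

The system works in rounds $N=1,2,\dots$. In round $N$ it runs $M$ from the start and allows it $N$ swaps. The round begins with the stack $\#\langle N\rangle\#$, whose name has a special tag *main*.

Between two instructions of $M$, the stack has the form
$$u\;\#a^y\,\langle n\rangle\;u'\;\#a^x,\tag{3}$$
where $n$ is the number of swaps left and all names in $u$ and $u'$ have values greater than $n$. The control remembers whether $n=0$. Instructions on the active counter are again immediate.

*A swap when $n>0$.* Push a name of value $1$, with a tag other than *main*. Increment it as long as $\mathit{least}(\text{false})$ answers yes. This stops at the value $n+1$. Decrement it twice, and let $z$ say whether it is now $0$. The stack is $w\langle n-1\rangle$, where $w$ is the word (3).

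Apply dup and erase the top name, obtaining $w\langle n-1\rangle w$. Now go down the copy of $w$, popping data letters. At each name, decrement it, call $\mathit{least}(z)$, and erase it. Stop after the first answer yes. This answer occurs at the unique name of value $n$ in $w$. The resulting stack is
$$(u\;\#a^y\langle n\rangle\,u')\;\#a^x\,\langle n-1\rangle\;u\;\#a^y .$$
It has the form (3), with the counters exchanged and $n-1$ swaps left.

*A swap when $n=0$.* The round is abandoned. Pop up to and including the unique name of value $0$. All remaining values are positive. Continue erasing until the top is a *main* name for which $\mathit{least}(\text{false})$ answers yes.

This identifies the original *main* name. Every other *main* name is a copy, has value $N$, and lies above the name of value $N-1$ created by the first swap of the round. The stack is therefore $\#\langle N\rangle$. Increment the name, push $\#$, and begin round $N+1$.

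The system enters its final state when $M$ halts within a round. If $M$ halts, every round is finite and some round allows enough swaps. If $M$ does not halt, the final state is never reached.

**Theorem 8.** *For every two-counter machine one can construct a deterministic system, using one binary stack with push, pop and $w\mapsto ww$, that reaches its final state iff the machine halts.*

Sections 5.1 and 5.2, together with Theorem 8, cover all cycles of $C^\circ$. Adding Proposition 2, Corollary 6 and the upper bound of [2], we obtain the classification.

**Theorem 9.** *Fix a set $C$ of copy operations, as in Definition 1, over an alphabet with at least one ordinary letter.*

1. *If $C^\circ$ has a cycle, then reachability of a state is undecidable for deterministic systems over $\mathrm{St}(C)$.*
2. *If $C^\circ$ has no cycle and $\delta\notin C$, then $\mathrm{St}(C)$ is simulated by the higher order store of level $k(C)$. Its parity games are in $k(C)$-EXPTIME.*
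3. *If $C^\circ$ has no cycle and $\delta\in C$, then $\mathrm{St}(C)$ is simulated by $P^{k(C)}(\mathbb N_2)$. Its parity games are decidable.*

The third case requires $|\Sigma|=1$. Hence:

**Corollary 10.** *With at least two ordinary letters, the following are equivalent:*

* *reachability is decidable for deterministic systems over $\mathrm{St}(C)$;*
* *parity games over $\mathrm{St}(C)$ are decidable;*
* *$\mathrm{St}(C)$ is simulated by a higher order store;*
* *the graph $(C,\to)$ has no cycle.*

## 6 Conclusion

For copy operations delimited by sets of separators, over at least two ordinary letters, the levels of HPDA are forced by decidability. Either the operations can be arranged in levels, or they simulate counter machines. A counter behaves differently: it can be doubled, squared or exponentiated arbitrarily often while games remain decidable.

By [3], the bound in the second case of Theorem 9 is tight for the standard operations $push_2,\dots,push_k$. We do not claim that it is tight for every $C$, and we have not determined the complexity in Theorem 5. Our separation from collapsible systems uses $2^x$, and we do not know whether doubling alone suffices. It also remains to classify copy operations whose extent is determined by an arbitrary finite automaton.
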